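\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\rms}[1]{\|#1\|_{\EE}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Convergence Proof for Variance Reduced\\[.05in] Distributionally Robust Learning}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wasserstein distributionally robust learning with a generalized linear loss leads to a smooth convex-concave min-max problem on an unbounded set. Yu, Lin, Mazumdar and Jordan showed that their variance-reduced extragradient method, SEVR, reaches an expected gap of $\epsilon$ on this problem within $O(n\log(1/\epsilon)+1/\epsilon^2)$ gradient evaluations. We give a one-page proof of their theorem, for the same algorithm, assumptions and parameters. We bound every error term by one number, the largest root-mean-square distance from an iterate to a saddle point, and observe that the resulting inequality bounds this number too. The proof needs neither a variance bound in terms of the gap nor a contraction between epochs, and it shows that a single full gradient is enough. We also give a short proof of the companion theorem on random reshuffling.
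\end{abstract}

\section{Introduction}
A predictor is often used on data whose distribution differs from that of its training set. Wasserstein distributionally robust supervised learning (WDRSL) guards against this by minimizing the worst expected loss over a Wasserstein ball around the empirical distribution~\citep{Abadeh}. For generalized linear losses, \citet{Yu} wrote this task as a finite-sum min-max problem and proposed \emph{Stochastic Extragradient with Variance Reduction} (SEVR) to solve it. Their main result, Theorem~4.7 of the arXiv version, bounds the complexity of SEVR.

The obstacle to such a bound is that the feasible set is unbounded, while the noise in the gradient estimator grows with the distance between the iterate and a reference point. \citet{Yu} overcome it with three lemmas. The first bounds the variance by the gap and by squared distances, using auxiliary strongly convex-concave functions. The second inserts this bound into an extragradient descent inequality. The third shows that a three-term potential halves in each epoch, which requires matching the increments of the inverse step sizes against the error terms.

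All of this can be avoided. The prescribed step size $\eta$, the number of steps $T$ and the Lipschitz constant $K$ satisfy $\eta^2K^2T\le 1/100$. Let $R$ be the largest root-mean-square distance from an iterate to a saddle point. Lipschitz continuity and unbiasedness show that each step adds an error of at most $24\eta^2K^2R^2$ to the usual inequality for the squared distance. The total error is therefore a small fraction of $R^2$, and it can be absorbed.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the complexity theorem for SEVR from one projection inequality and the absorption step just described (Theorem~\ref{thm:SEVR}). The argument also shows that one epoch suffices, which removes the logarithm from the bound.
\item We cover both readings of the algorithm. Algorithm~1 of \citet{Yu} averages the updated iterates, whereas the proof of their Lemma~B.3 averages the extrapolated iterates. The same bound holds for both.
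\item We reprove their second theorem, on \emph{Stochastic Proximal Point with Random Reshuffling} (SPPRR), without Wasserstein distances or an a priori bound on the iterates (Theorem~\ref{thm:SPPRR}). This part is independent of the first two.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier analyses and Section~\ref{sec:prelim} recalls the problem. Section~\ref{sec:main} states the algorithms and theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:SEVR} and~\ref{app:SPPRR}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a random vector $X$ we set $\rms{X}=(\EE\|X\|^2)^{1/2}$. This is a norm, and $\EE\langle X,Y\rangle\le\rms{X}\rms{Y}$. In the theorems and proofs, $O(\cdot)$ hides only absolute constants.

\section{Related Work}\label{sec:related}
The extragradient method is due to \citet{Korpelevich}, and \citet{Juditsky} analyzed its stochastic form under bounded variance. The only earlier proof of the theorem on SEVR that we know is the original one.

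\paragraph{Variance reduction.} SEVR combines the estimator of \citet{Johnson} with the doubling epochs of \citet{AllenZhu}. \citet{Balamurugan} and \citet{Chavdarova} had used this estimator for strongly monotone problems. For monotone problems, \citet{AM} obtain the complexity $O(n+\sqrt n/\epsilon)$, which is never worse than $O(n+1/\epsilon^2)$. We therefore claim no new complexity for the problem class. Their method mixes the reference point into each iterate, and their Lyapunov function relies on this mixing. SEVR has no such step, so their theorem does not apply to it.

\paragraph{Unbounded noise.} Variance that grows with the squared norm of the iterate was already considered by \citet{Gladyshev}; see \citet{AMW} for the history. One remedy changes the algorithm by pulling it towards the initial point~\citep{Jacobsen,Neu,AMW}. Another, closer to ours, first shows that the iterates stay bounded and then bounds the variance. This has been done with growing batches~\citep{Iusem,AK} and, for high-probability bounds on stochastic extragradient, with square-summable steps~\citep{Yoon}. For minimization over a fixed horizon, see \citet{Domke}. Solving an inequality for the maximum of a sequence is also a standard device; see, e.g., \citet[Lemma~1]{Schmidt}. Our observation is that this device, applied jointly to all the points that SEVR generates, replaces the whole epoch-by-epoch analysis.

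\paragraph{Random reshuffling.} \citet{Nagaraj} bounded the bias of sampling without replacement by exchanging two entries of a permutation, an argument related to algorithmic stability~\citep{Hardt}. \citet{Yu} carried it over to min-max problems using the nonexpansiveness of proximal steps. See \citet{Maheshwari} and \citet{Das} for related methods. We keep both ideas. Our simplification is to apply them only to the exact proximal trajectory, so that the inexactness is handled once.

\section{Preliminaries}\label{sec:prelim}
\paragraph{WDRSL.} The data are $(x_i,y_i)\in\br^d\times\{-1,1\}$ for $i\in[n]$, and the loss is $\Psi(\langle x,\beta\rangle)-y\langle x,\beta\rangle$, where $\Psi$ has Lipschitz constant $L_\Psi$. Let $\delta>0$ be the radius of the Wasserstein ball and let $\kappa>0$ be the weight of the label in the transport cost. For $u=(\lambda,\beta,\gamma)\in\br\times\br^d\times\br^n$, put
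\[
L_i(u)=\lambda(\delta-\kappa)+\Psi(\langle x_i,\beta\rangle)+\gamma_i\bigl(y_i\langle x_i,\beta\rangle-\lambda\kappa\bigr),\qquad L=\frac1n\sum_{i=1}^nL_i .
\]
The convergence theorems of \citet{Yu} concern the problem
\begin{equation}\label{eq:problem}
\min_{(\lambda,\beta)\in\Lambda}\ \max_{\gamma\in\Gamma}\ L(\lambda,\beta,\gamma),\qquad
\Lambda=\Bigl\{(\lambda,\beta):\|\beta\|\le\frac{\lambda}{L_\Psi+1}\Bigr\},\quad \Gamma=[-1,1]^n .
\end{equation}
Its derivation from the robust learning problem plays no role in these theorems. We let $\Z=\Lambda\times\Gamma$ and write $\Proj$ for the Euclidean projection onto $\Z$. The algorithms access the operators
\[
F_i=\bigl(\nabla_{(\lambda,\beta)}L_i,\,-\nabla_\gamma L_i\bigr),\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
A \emph{gradient evaluation} is an evaluation of one $F_i$ at one point.

\section{Main Results}\label{sec:main}
We first list the elementary facts about Eq.~\eqref{eq:problem} that the proofs use, and then turn to the two algorithms.

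\subsection{Structure of the Min-max Problem}
We work under the assumptions of \citet{Yu}.
\begin{assumption}\label{ass:main}
The function $\Psi$ is convex, $\Psi'$ is $\ell$-Lipschitz, $\|x_i\|\le1$ for all $i\in[n]$, and $L$ has a saddle point $u^\star=(\lambda^\star,\beta^\star,\gamma^\star)$ on $\Z$.
\end{assumption}
Each $F_i$ is then Lipschitz on the whole space with constant
\[
K=\ell+\kappa+1 .
\]
Indeed, let $b_i=(-\kappa,y_ix_i)$ and let $e_i$ be the $i$-th unit vector of $\br^n$. Up to a constant vector, $F_i$ is the sum of the $\ell$-Lipschitz map $u\mapsto(0,\Psi'(\langle x_i,\beta\rangle)x_i,0)$ and the linear map $u\mapsto(\gamma_ib_i,-\langle b_i,(\lambda,\beta)\rangle e_i)$, whose norm is $\|b_i\|\le\kappa+1$.

As in \citet{Yu}, accuracy is measured by the gap
\[
\Delta=\frac1n\sum_{i=1}^n\Delta_i,\qquad \Delta_i(u)=L_i(\lambda,\beta,\gamma^\star)-L_i(\lambda^\star,\beta^\star,\gamma).
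\]
The function $\Delta$ is convex, and it is nonnegative on $\Z$ because $u^\star$ is a saddle point. Since $L_i$ is convex in $(\lambda,\beta)$ and concave in $\gamma$, adding the two gradient inequalities at $u$ gives
\begin{equation}\label{eq:gap}
\Delta_i(u)\le\langle F_i(u),u-u^\star\rangle,\qquad\text{and hence}\qquad \Delta(u)\le\langle F(u),u-u^\star\rangle .
\end{equation}
Finally, if $p=\Proj(u-ah)$ with $a>0$ and if $z\in\Z$, the optimality condition $\langle u-ah-p,z-p\rangle\le0$ can be written as
\begin{equation}\label{eq:proj}
2a\langle h,p-z\rangle\le\|u-z\|^2-\|p-z\|^2-\|p-u\|^2 .
\end{equation}

\subsection{Extragradient with Variance Reduction}\label{subsec:SEVR}
Algorithm~\ref{alg:SEVR} is SEVR, with its steps numbered consecutively across epochs.

\begin{algorithm}[ht]
\caption{SEVR \citep{Yu}}\label{alg:SEVR}
\begin{algorithmic}
\STATE \textbf{Input:} a point $u_0=\tilde u^0$, integers $k_0,S\ge1$, and $\eta>0$.
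\STATE Let $k_s=2^sk_0$, $T=k_0(2^S-1)$ and $\eta_l=\eta\sqrt{T/(2T-l)}$.
\FOR{$s=0,\dots,S-1$}
\STATE Evaluate $F(\tilde u^s)$, and let $I_s=\{k_s-k_0+1,\dots,2k_s-k_0\}$.
\FOR{$l\in I_s$ in increasing order}
\STATE Draw $i_l$ and $j_l$ independently and uniformly from $[n]$.
\STATE $g_l=F(\tilde u^s)+F_{i_l}(u_{l-1})-F_{i_l}(\tilde u^s)$, \quad $\bar u_l=\Proj(u_{l-1}-\eta_lg_l)$.
\STATE $\bar g_l=F(\tilde u^s)+F_{j_l}(\bar u_l)-F_{j_l}(\tilde u^s)$, \qquad $u_l=\Proj(u_{l-1}-\eta_l\bar g_l)$.
\ENDFOR
\STATE $\tilde u^{s+1}=k_s^{-1}\sum_{l\in I_s}u_l$.
\ENDFOR
\STATE \textbf{Output:} $\tilde u^S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:SEVR}
Suppose that Assumption~\ref{ass:main} holds and that $\|u_0-u^\star\|\le D$, where $D>0$.
\begin{enumerate}
\item[(a)] If $\eta^2K^2T\le1/100$, then the output of Algorithm~\ref{alg:SEVR} satisfies
\[
\EE\,\Delta(\tilde u^S)\le\frac{3D^2}{\sqrt2\,\eta\,k_{S-1}} .
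\]
\item[(b)] Let $\Delta(u_0)\le D_L$ and $0<\epsilon\le10D_L$, and choose
\[
S=1+\Bigl\lfloor\log_2\frac{10D_L}{\epsilon}\Bigr\rfloor,\quad
\eta=\min\Bigl\{\frac1{100K},\frac{\epsilon}{2000\sqrt2K^2D^2},\frac{D^2}{D_L}\Bigr\},\quad
k_0=\Bigl\lfloor\frac{D^2}{\eta D_L}\Bigr\rfloor .
\]
Then $\EE\,\Delta(\tilde u^S)\le\epsilon$, and the number of gradient evaluations is
\[
N=O\Bigl(n\log\frac{20D_L}{\epsilon}+\frac{D_L}{\epsilon}+\frac{K^2D^4}{\epsilon^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (b) is Theorem~4.7 of \citet{Yu}, with the explicit parameters of their Appendix~B.2. We have only rounded $k_0$ to an integer and displayed the dependence of the logarithm on $D_L$. In the excluded cases, $D=0$ or $\epsilon>10D_L$, the starting point already has gap at most $\epsilon$. The proof is in Appendix~\ref{app:SEVR}.

\begin{remark}\label{rem:one}
In part (a), take $S=1$, $k_0=T=\lceil450K^2D^4/\epsilon^2\rceil$ and $\eta=1/(10K\sqrt T)$. The expected gap is then at most $30KD^2/\sqrt{2T}\le\epsilon$. Thus one full gradient suffices, and the cost drops to $O(n+K^2D^4/\epsilon^2)$.
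\end{remark}

\begin{remark}\label{rem:bar}
The theorem also holds if $\tilde u^{s+1}$ is defined as the average of the points $\bar u_l$, $l\in I_s$. Appendix~\ref{app:bar} gives the few additional lines.
\end{remark}

\subsection{Proximal Point with Random Reshuffling}\label{subsec:SPPRR}
SPPRR starts from $u_0\in\Z$ and makes $m=nS$ steps. Its indices $\pi_1,\dots,\pi_m$ are the concatenation of $S$ independent uniform permutations of $[n]$, one for each epoch. To obtain $u_l$, it applies the map
\[
z\mapsto\Proj\bigl(u_{l-1}-\eta F_{\pi_l}(z)\bigr)
\]
$M$ times, starting at $z=u_{l-1}$. The output is $\tilde u^S=\frac1m\sum_{l=1}^mu_l$.

\begin{theorem}\label{thm:SPPRR}
Let $\Lambda$ and $\Gamma$ be any closed convex sets for which Assumption~\ref{ass:main} holds and $\|F_i\|\le G$ on $\Z=\Lambda\times\Gamma$ for all $i\in[n]$. Let $\|u_0-u^\star\|\le D$, where $D>0$. For $\epsilon>0$, choose
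\[
\eta=\min\Bigl\{\frac1{2K},\frac{\epsilon}{4G^2}\Bigr\},\qquad
S=\Bigl\lceil\frac{5D^2}{n\eta\epsilon}\Bigr\rceil,\qquad
M=1+\lfloor\log_2(10nS)\rfloor .
\]
Then SPPRR satisfies $\EE\,\Delta(\tilde u^S)\le\epsilon$. It uses $O(m\log(10m))$ gradient evaluations, where
\[
m=nS\le n+\frac{10KD^2}{\epsilon}+\frac{20G^2D^2}{\epsilon^2}.
\]
\end{theorem}

This is Theorem~4.10 of \citet{Yu}, with the same $\eta$ and $M$. We have made explicit two points that are tacit there: the start is feasible, and $S$ is rounded up, which accounts for the term $n$.

\begin{remark}
We allow general constraint sets because the hypothesis $\|F_i\|\le G$ cannot hold on the entire cone in Eq.~\eqref{eq:problem}: one entry of $F_i(\lambda,0,0)$ equals $\lambda\kappa$. It does hold, for some $G$, once the cone is truncated at any level $\lambda_{\max}\ge\lambda^\star$. Theorem~\ref{thm:SEVR} needs no truncation.
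\end{remark}

\section{Conclusions}\label{sec:conclusion}
With the prescribed step size, the total error of SEVR is a small fraction of the largest mean-square distance from its iterates to a saddle point. This fact alone gives the complexity theorem. The proof uses only that the step sizes lie between $\eta/\sqrt2$ and $\eta$ and that each reference point is an average of earlier iterates. It therefore applies to any convex-concave finite sum with Lipschitz component gradients that has a saddle point.

\appendix

\section{Postponed Proofs in Subsection~\ref{subsec:SEVR}}\label{app:SEVR}
In both appendices we translate coordinates so that $u^\star=0$.

\subsection{Technical Lemma}
\begin{lemma}\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:SEVR}(a), we have $\ 2\sum_{l=1}^T\eta_l\,\EE\,\Delta(u_l)\le3D^2$.
\end{lemma}

\begin{proof}
Let $R$ be the largest of the numbers $\|u_0\|$, $\rms{u_l}$ and $\rms{\bar u_l}$ for $l\in[T]$. It is finite because the algorithm has only finitely many possible runs. Each reference point is $u_0$ or an average of iterates, so $\rms{\tilde u^s}\le R$ too.

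\paragraph{One step.} Fix $l\in I_s$. Since every $F_i$ is $K$-Lipschitz,
\begin{equation}\label{eq:est}
\rms{g_l-F(\tilde u^s)}\le2KR,\qquad \rms{\bar g_l-F(\tilde u^s)}\le2KR .
\end{equation}
It follows that
\begin{equation}\label{eq:close}
\rms{u_l-\bar u_l}\le4\eta KR,\qquad \rms{\bar g_l-F(\bar u_l)}\le2KR .
\end{equation}
The first bound holds because $\Proj$ is nonexpansive and $\eta_l\le\eta$. For the second, condition on all indices drawn before $j_l$, including $i_l$. This fixes $\bar u_l$ and $\tilde u^s$. The conditional mean of $\bar g_l$ is $F(\bar u_l)$, and the mean is at least as close to $\bar g_l$ in mean square as the fixed vector $F(\tilde u^s)$.

By Eq.~\eqref{eq:gap}, $\Delta(u_l)$ is at most
\[
\langle F(u_l),u_l\rangle
=\langle\bar g_l,u_l\rangle
+\langle F(u_l)-F(\bar u_l),u_l\rangle
+\langle F(\bar u_l)-\bar g_l,u_l-\bar u_l\rangle
+\langle F(\bar u_l)-\bar g_l,\bar u_l\rangle .
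\]
The first term is at most $(\|u_{l-1}\|^2-\|u_l\|^2)/(2\eta_l)$, by Eq.~\eqref{eq:proj} with $z=0$. By Eq.~\eqref{eq:close} and the Cauchy--Schwarz inequality, the second and third terms have expectations at most $4\eta K^2R^2$ and $8\eta K^2R^2$. The fourth has expectation zero, by the same conditioning as above. Multiplying by $2\eta_l\le2\eta$ gives
\[
\rms{u_l}^2+2\eta_l\,\EE\,\Delta(u_l)\le\rms{u_{l-1}}^2+24\eta^2K^2R^2 .
\]

\paragraph{Absorption.} Sum over $l$ and use $\eta^2K^2T\le1/100$. For every $0\le t\le T$,
\begin{equation}\label{eq:sum}
\rms{u_t}^2+2\sum_{l=1}^t\eta_l\,\EE\,\Delta(u_l)\le B^2,\qquad\text{where } B=\sqrt{D^2+0.24R^2}.
\end{equation}
The gaps are nonnegative, so $\rms{u_t}\le B$ for all $t$. Since $\eta K\le1/10$, Eq.~\eqref{eq:close} then gives $\rms{\bar u_t}\le B+0.4R$ for $t\in[T]$. Hence $R\le B+0.4R$, that is, $R\le\frac53B$. Therefore $B^2\le D^2+\frac23B^2$, and so $B^2\le3D^2$. Now take $t=T$ in Eq.~\eqref{eq:sum}.
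\end{proof}

\subsection{Proof of Theorem~\ref{thm:SEVR}}
(a) We have $2\eta_l\ge\sqrt2\,\eta$ for all $l$. Since $\Delta$ is convex and is nonnegative on $\Z$, Lemma~\ref{lem:main} yields
\[
\EE\,\Delta(\tilde u^S)\le\frac1{k_{S-1}}\sum_{l\in I_{S-1}}\EE\,\Delta(u_l)\le\frac{3D^2}{\sqrt2\,\eta\,k_{S-1}} .
\]

(b) We have $5D_L/\epsilon<2^{S-1}\le10D_L/\epsilon$. Also $D^2/(\eta D_L)\ge1$, so $D^2/(2D_L)\le\eta k_0\le D^2/D_L$. Together with $T<2k_{S-1}$, these give
\[
\eta k_{S-1}\ge\frac{5D^2}{2\epsilon},\qquad \eta T\le\frac{20D^2}{\epsilon}.
\]
The second inequality and the choice of $\eta$ give $\eta^2K^2T\le20/(2000\sqrt2)<1/100$. So part (a) applies, and the first inequality gives $\EE\,\Delta(\tilde u^S)\le6\epsilon/(5\sqrt2)<\epsilon$. Finally,
\[
N\le nS+4T\le nS+\frac{80D^2}{\eta\epsilon}
=O\Bigl(nS+\frac{KD^2}{\epsilon}+\frac{K^2D^4}{\epsilon^2}+\frac{D_L}{\epsilon}\Bigr).
\]
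Here $1\le S\le\log_2(20D_L/\epsilon)$, and the term $KD^2/\epsilon\le1+K^2D^4/\epsilon^2$ can be dropped. \qed

\subsection{Proof of Remark~\ref{rem:bar}}\label{app:bar}
Averages of the points $\bar u_l$ also satisfy $\rms{\tilde u^s}\le R$, so the proof of Lemma~\ref{lem:main} is unchanged and $B^2\le3D^2$. Add Eq.~\eqref{eq:proj} for $(p,z)=(u_l,0)$ and for $(p,z)=(\bar u_l,u_l)$. This gives the classical extragradient inequality
\begin{align*}
2\eta_l\langle\bar g_l,\bar u_l\rangle
&\le\|u_{l-1}\|^2-\|u_l\|^2+2\eta_l\langle\bar g_l-g_l,\bar u_l-u_l\rangle-\|\bar u_l-u_l\|^2\\
&\le\|u_{l-1}\|^2-\|u_l\|^2+\eta^2\|\bar g_l-g_l\|^2 .
\end{align*}
We have $\EE\langle\bar g_l,\bar u_l\rangle=\EE\langle F(\bar u_l),\bar u_l\rangle\ge\EE\,\Delta(\bar u_l)$, and $\rms{\bar g_l-g_l}\le4KR$ by Eq.~\eqref{eq:est}. Summing gives $2\sum_{l=1}^T\eta_l\,\EE\,\Delta(\bar u_l)\le D^2+0.16R^2\le B^2\le3D^2$. The proof of Theorem~\ref{thm:SEVR} now applies with $\bar u_l$ in place of $u_l$. \qed

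\section{Postponed Proofs in Subsection~\ref{subsec:SPPRR}}\label{app:SPPRR}
\subsection{Technical Lemma}
Since $\eta K\le1/2$, the map $z\mapsto\Proj(u-\eta F_i(z))$ is a $\frac12$-contraction. Let $J_i(u)\in\Z$ be its fixed point, which is the exact proximal step from $u$. The following facts are standard.

\begin{lemma}\label{lem:prox}
On $\Z$, the map $J_i$ is nonexpansive and satisfies $\|J_i(u)-u\|\le\eta G$, and the function $\Delta_i$ is $\sqrt2G$-Lipschitz.
\end{lemma}
\begin{proof}
Let $p=J_i(u)$ and $q=J_i(v)$. The operator $F_i$ is monotone because $L_i$ is convex-concave. Adding the optimality conditions of the two projections therefore gives
\[
\|p-q\|^2\le\langle u-v,p-q\rangle-\eta\langle F_i(p)-F_i(q),p-q\rangle\le\|u-v\|\,\|p-q\| .
\]
Next, $u=\Proj(u)$ implies $\|p-u\|\le\eta\|F_i(p)\|\le\eta G$. Finally, each of the two blocks of $\nabla\Delta_i(u)$ is a block of $F_i$ at a point of $\Z$, and so has norm at most $G$.
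\end{proof}

\subsection{Proof of Theorem~\ref{thm:SPPRR}}
\paragraph{Exact trajectory.} Let $w_0=u_0$ and $w_l=J_{\pi_l}(w_{l-1})$. The $M$ inner iterations give $\|u_l-J_{\pi_l}(u_{l-1})\|\le2^{-M}\eta G$. By nonexpansiveness these errors at most add up. Since $2^M\ge10m$,
\begin{equation}\label{eq:shadow}
\|u_l-w_l\|\le\eta G/10\qquad\text{for all } l\in[m].
\end{equation}

\paragraph{One step.} Put $r=\|w_l-w_{l-1}\|$. Eqs.~\eqref{eq:gap} and~\eqref{eq:proj} give $2\eta\Delta_{\pi_l}(w_l)\le\|w_{l-1}\|^2-\|w_l\|^2-r^2$. Moreover, $\Delta_{\pi_l}(w_{l-1})-\Delta_{\pi_l}(w_l)\le\sqrt2Gr\le r^2/(2\eta)+\eta G^2$. Hence
\begin{equation}\label{eq:step}
\Delta_{\pi_l}(w_{l-1})\le\frac{\|w_{l-1}\|^2-\|w_l\|^2}{2\eta}+\eta G^2 .
\end{equation}

\paragraph{Exchange.} This step follows \citet{Nagaraj}. Let $j$ be a position in the same epoch as $l$, and let $w'$ be the exact trajectory after $\pi_j$ and $\pi_l$ are exchanged. The exchange preserves the law of the index sequence, so $\EE\,\Delta_{\pi_j}(w_{l-1})=\EE\,\Delta_{\pi_l}(w'_{l-1})$. If $j\ge l$, then $w'_{l-1}=w_{l-1}$. If $j<l$, then only the $j$-th of the first $l-1$ maps has changed, so $\|w'_{l-1}-w_{l-1}\|\le2\eta G$ by Lemma~\ref{lem:prox}. As $j$ runs over the epoch, $\pi_j$ runs over $[n]$. Averaging over $j$ thus gives
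\begin{equation}\label{eq:bias}
\EE\,\Delta(w_{l-1})\le\EE\,\Delta_{\pi_l}(w_{l-1})+2\sqrt2\,\eta G^2\,\frac{t_l}{n},
\end{equation}
where $t_l\in\{0,\dots,n-1\}$ is the number of positions before $l$ in its epoch.

\paragraph{Summation.} Since $\sum_{l=1}^mt_l/n\le m/2$, Eqs.~\eqref{eq:step} and~\eqref{eq:bias} yield
\[
\sum_{l=0}^{m-1}\EE\,\Delta(w_l)\le\frac{D^2-\EE\|w_m\|^2}{2\eta}+(1+\sqrt2)\,m\eta G^2 .
\]
Drop the term $\Delta(w_0)\ge0$. Add the expectation of $\Delta(w_m)\le\sqrt2G\|w_m\|\le\|w_m\|^2/(2\eta)+\eta G^2$, which holds because $\Delta(0)=0$. By Eq.~\eqref{eq:shadow} and the convexity and Lipschitz continuity of $\Delta$,
\[
\EE\,\Delta(\tilde u^S)\le\frac{D^2}{2\eta m}+\Bigl(1+\sqrt2+\frac1m+\frac{\sqrt2}{10}\Bigr)\eta G^2\le\frac{\epsilon}{10}+3.6\cdot\frac{\epsilon}{4}=\epsilon .
\]
The algorithm makes $mM$ gradient evaluations. The bound on $m$ follows from $m\le n+5D^2/(\eta\epsilon)$ and $1/\eta\le2K+4G^2/\epsilon$. \qed

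\end{document}
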